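# Sharp Shape Thresholds for the Hyper Inverse Wishart Distribution on Non-decomposable Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The scale of the hyper inverse Wishart, or $G$-Wishart, distribution is normally required to have a positive definite completion. We determine how far this requirement can be relaxed. For shape $\delta\ge1$ it is necessary on every graph. For every $\delta\in(0,1)$ we construct a prime graph on which the distribution is proper although all positive semidefinite completions of its scale are singular. For any scale on the boundary of the usual domain, the admissible shapes form a possibly empty interval $(0,\delta^*)$, with $\delta^*$ rational and less than one. Every rational number in $(0,1)$ occurs, and at generic boundary points $\delta^*$ is given by a rank formula. For large $p$, the least value of $1-\delta^*$ on graphs with $p$ vertices has exact order $p^{-1/2}$. A second threshold concerns Roverato's closed form for the dependence of the normalizing constant on the scale. On each fixed graph it is accurate to within a bounded factor if $\delta\ge2$, whereas for every $\delta\in(0,2)$ we construct a graph on which its error is unbounded.

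*Key words:* conjugate distribution, Gaussian graphical model, $G$-Wishart distribution, hyperparameter space, Isserlis matrix, matrix completion, non-decomposable graph, normalizing constant

## 1. Introduction

Roverato (2002) extended the hyper inverse Wishart distribution of Dawid & Lauritzen (1993) from decomposable to arbitrary graphs. Under this distribution the concentration matrix $K$ has density proportional to $|K|^{(\delta-2)/2}\exp\{-\operatorname{tr}(KD)/2\}$ on the positive definite matrices with the zero-pattern of a graph $G$. The scale is an incomplete matrix $D^{\mathcal V}$, taken from the set $M_*^+(G)$ of those with a positive definite completion.

Roverato (2002, section 5.1) pointed out that the hyperparameter space was not known, and worked with $\delta>2$. It follows from Atay-Kayis & Massam (2005) that every $\delta>0$ is allowed when $D^{\mathcal V}\in M_*^+(G)$. The restriction on the scale is known to be necessary when $G$ is decomposable or $\delta>2$. One would therefore expect the kernel to be integrable exactly on $(0,\infty)\times M_*^+(G)$.

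We show that this is false, and find how large the additional part can be. A scale outside $M_*^+(G)$ can give a proper distribution only if
$$\delta<1-\max\{\sqrt{2/p},\,1/w\},$$
where $p$ is the number of vertices and $w$ the treewidth of $G$. A sequence of prime graphs shows that both terms have the right order. Its first member has 54 vertices and admits every $\delta\in(0,2/19)$. The phenomenon also occurs on some cubic graphs and on all sufficiently large three-dimensional grids. We know of no earlier example.

The explanation is a competition between volume and determinant. At a boundary scale the exponential factor does not decay along a ray $t\Omega$. If $\Omega$ has rank $r$, the determinant grows like $t^r$ along this ray, and the cone contains a surrounding tube whose width is $t^{1/2}$ in certain directions. Rescaling the variables always supplies about $r$ such directions, which gives the threshold one. The examples are built to have few others.

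Roverato (2002) also suggested, from simulations, a closed form for the dependence of the normalizing constant on the scale. Wong *et al.* (2025) showed that it is not exact in general. We prove that for every $\delta\in(0,2)$ it is wrong by an unbounded factor on a suitable fixed graph, and that this cannot happen for $\delta\ge2$.

Several of our tools come from other fields. The matrices $\Omega$ generate extreme rays of the cones studied by Agler *et al.* (1988), and are analogous to the stress matrices of Connelly (1982). The transversality condition of section 5, its use in splitting a vertex, and the replacement of triangles by stars are borrowed from the theory of Colin de Verdière parameters (Colin de Verdière, 1998; van der Holst *et al.*, 1999). Rational volume exponents are familiar from singular learning theory (Watanabe, 2009), and the ellipsoids of section 6 from interior point methods (Nesterov & Nemirovskii, 1994).

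Section 2 fixes the notation and section 3 recalls the distribution. The hyperparameter space is described in section 4 and the examples are constructed in section 5. Section 6 deals with the normalizing constant. Three technical lemmas are proved in the appendix.

## 2. Notation

### 2.1. Incomplete matrices and boundary points

Let $G=(V,\mathcal V)$ be an undirected graph with $p=|V|\ge2$. As in Roverato (2002), $\mathcal V$ contains the edges and all the pairs $(i,i)$, and $\operatorname{bd}(i)$ is the set of neighbours of $i$. We put $m=|\mathcal V|$. The treewidth of $G$ is the least $w$ for which $G$ is contained in a decomposable graph whose cliques have at most $w+1$ vertices.

Let $L=L(G)$ be the $m$-dimensional space of symmetric matrices that vanish outside $\mathcal V$, and let $M^+(G)$ be the set of its positive definite elements. We identify symmetric matrices with quadratic forms, so that $L$ is spanned by the monomials $x_ix_j$, $(i,j)\in\mathcal V$. For $K\in L$, the trace $\operatorname{tr}(KD)$ depends only on the incomplete matrix $D^{\mathcal V}$.

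The incomplete matrices with a positive semidefinite completion form a convex semialgebraic cone $Q$. It is closed, because the entries of a completion are bounded in terms of the diagonal. Its interior is $M_*^+(G)$ and its dual cone consists of the positive semidefinite elements of $L$. We call the elements of $Q\setminus M_*^+(G)$ *boundary points*.

The Isserlis matrix $\operatorname{Iss}(D)_{\mathcal{VV}}$ has entries $d_{ik}d_{jl}+d_{il}d_{jk}$, for $(i,j),(k,l)\in\mathcal V$. If $X=\sum_{(i,j)\in\mathcal V}z_{ij}(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T})$, then
$$\operatorname{tr}(XDXD)=2z^{\mathrm T}\operatorname{Iss}(D)_{\mathcal{VV}}\,z. \tag{1}$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. Positive constants $c,c'$ may change from line to line, and $f\asymp g$ means $cf\le g\le c'f$.

### 2.2. Supporting matrices

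For a positive semidefinite $\Omega\in L$, let $r$ be its rank, $U$ its kernel and $P$ the orthogonal projector onto $U$. Put
$$T=\{X\in L:PXP=0\},\qquad N=\dim T.$$
Thus $T$ consists of the forms in $L$ that vanish on $U$, and
$$m-N=\dim\operatorname{span}\{x_ix_j|_U:(i,j)\in\mathcal V\}. \tag{2}$$

For every boundary point $D^{\mathcal V}$ there is a non-zero positive semidefinite $\Omega\in L$ with $\operatorname{tr}(\Omega D)=0$. We say that $\Omega$ *supports* $D^{\mathcal V}$. Every positive semidefinite completion then satisfies $D=PDP$. The boundary point is *regular* if $\Omega$ can be chosen so that

(a) some positive semidefinite completion $D$ has range $U$;

(b) the only matrices $X\in L$ with $XP=0$ are the multiples of $\Omega$.

*Example 1.* Let $G$ be the four-cycle and $D$ the Gram matrix of unit vectors in the plane at angles $0,\pi/4,\pi/2,3\pi/4$. Then $D^{\mathcal V}$ is a regular boundary point. Its supporting matrix has diagonal entries $\sqrt2$, with $\omega_{12}=\omega_{23}=\omega_{34}=-1$ and $\omega_{14}=1$. Here $r=2$ and $N=8-3=5$.

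The boundary has dimension $m-1$, and almost all of its points are regular.

**Lemma 1**

*The boundary points that are not regular lie in a semialgebraic set of dimension at most $m-2$.*

*Proof.* See appendix A.

## 3. Hyper inverse Wishart distribution

Throughout, $\alpha=\delta/2$. For an arbitrary incomplete matrix $D^{\mathcal V}$ and $s\ge0$, define
$$C_{G,s}(\delta,D^{\mathcal V})=\int_{M^+(G)}(1+\operatorname{tr}K)^s\,|K|^{\alpha-1}\exp\{-\tfrac12\operatorname{tr}(KD)\}\,dK,$$
and write $C_G=C_{G,0}$. Whenever $C_G$ is finite, its normalized integrand is the $G$-Wishart density of $K$. The induced distribution of $\Sigma^{\mathcal V}$, where $\Sigma=K^{-1}$, is the hyper inverse Wishart.

The following facts are known. They are not needed in the proofs.

R.1 For decomposable $G$, $C_G$ is finite if and only if $\delta>0$ and $D^{\mathcal V}\in M_*^+(G)$. This follows from the factorization over cliques and the completion theorem of Grone *et al.* (1984).

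R.2 For any $G$ and $\delta>2$, $C_G$ is finite if and only if $D^{\mathcal V}\in M_*^+(G)$ (Diaconis & Ylvisaker, 1979, th. 1).

R.3 For any $G$ and $D^{\mathcal V}\in M_*^+(G)$, $C_G$ is finite for all $\delta>0$. This can be read from the representation of Atay-Kayis & Massam (2005); for exact formulae see Uhler *et al.* (2018).

For $\delta<2$ the integrand is unbounded near singular matrices. The next lemma shows that, when $\delta>0$, only the behaviour at infinity matters.

**Lemma 2**

(i) *$C_G$ is infinite if $\delta\le0$, if some $d_{ii}\le0$, or if $D^{\mathcal V}\notin Q$.*

(ii) *In all other cases, let $\mathcal S=\{K\in M^+(G):\operatorname{tr}(KD)\le1\}$. Then $C_{G,s}$ is finite if and only if*
$$J_s=\int_{\mathcal S}(1+\operatorname{tr}K)^s\,|I+K|^{\alpha-1}\,dK<\infty.$$

*Proof.* See appendix B.

If $D^{\mathcal V}\in M_*^+(G)$ then $\mathcal S$ is bounded, and we recover R.3.

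## 4. Hyperparameter space for non-decomposable models

It remains to consider boundary points. We first estimate the mass around the ray generated by a supporting matrix.

**Proposition 1**

*Let $\Omega$ support the boundary point $D^{\mathcal V}$. Let $\delta>0$ and $s\ge0$, and put*
$$\theta=r(1-\alpha)-(N+1)/2.$$

(i) *If $s\ge\theta$, then $C_{G,s}(\delta,D^{\mathcal V})=\infty$.*

(ii) *If $s<\theta$ and conditions (a) and (b) hold, then $C_{G,s}(\delta,D^{\mathcal V})<\infty$.*

*Proof.* Choose complements so that $T=\mathbb R\Omega\oplus L_1$ and $L=T\oplus L_0$. Then $\dim L_1=N-1$. Below, $X_1\in L_1$ and $X_0\in L_0$.

(i) For $t\ge1$ let $H_t=I+t\Omega$. Since $H_t^{-1/2}=P+O(t^{-1/2})$ and $PX_1P=0$,
$$\|H_t^{-1/2}(X_1+X_0)H_t^{-1/2}\|\le ct^{-1/2}\|X_1\|+\|X_0\|.$$
Hence, for a small fixed $\varepsilon>0$, every matrix
$$K=H_t+X_1+X_0,\qquad \|X_1\|\le\varepsilon t^{1/2},\quad\|X_0\|\le\varepsilon,$$
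satisfies $\frac12H_t\preceq K\preceq\frac32H_t$. On this set $|K|\asymp t^r$ and $\operatorname{tr}K\asymp t$. Because $D=PDP$, the trace $\operatorname{tr}(KD)=\operatorname{tr}\{(I+X_0)D\}$ is bounded. Integrating over $X_1$ and $X_0$ gives
$$C_{G,s}\ge c\int_1^\infty t^{\,s+r(\alpha-1)+(N-1)/2}\,dt=c\int_1^\infty t^{\,s-\theta-1}\,dt=\infty.$$

(ii) Since $\theta>0$ and $N\ge1$, we have $\alpha<1$ and $r>1$. If $d_{ii}=0$, then $Pe_i=0$ by (a), and (b) makes $\Omega$ a multiple of $e_ie_i^{\mathrm T}$, contradicting $r>1$. So lemma 2 (ii) applies.

Let $K=t\Omega+X_1+X_0\in\mathcal S$. By (a), $PKP=PX_0P$ is bounded. The map $X_0\mapsto PX_0P$ is injective on $L_0$, so $\|X_0\|\le c$. Next,
$$\|X_1P+X_0P\|^2=\|PK^2P\|\le\|K\|\,\|PKP\|\le c(1+|t|+\|X_1\|).$$
By (b), the map $X_1\mapsto X_1P$ is injective on $L_1$. It follows that $\|X_1\|\le c(1+|t|)^{1/2}$.

Thus $K=t\Omega+O(|t|^{1/2})$ for large $|t|$. Positivity of $K$ bounds $t$ from below. For large $t$, the matrix $K$ has $r$ eigenvalues at least $ct$, so that $|I+K|\ge ct^r$. Therefore
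$$J_s\le c+c'\int_1^\infty t^{\,s-\theta-1}\,dt<\infty.\qquad\square$$

A lower bound on $N$ now limits the shapes that a boundary point can admit.

**Theorem 1**

*Let $G$ have $p$ vertices and treewidth $w$. If $D^{\mathcal V}\notin M_*^+(G)$ and $C_G(\delta,D^{\mathcal V})<\infty$, then $p\ge10$, $w\ge3$ and*
$$0<\delta<1-\max\{\sqrt{2/p},\,1/w\}.$$
*In particular, for $\delta\ge1$ the distribution is proper if and only if $D^{\mathcal V}\in M_*^+(G)$.*

*Proof.* By lemma 2, $\delta>0$ and $D^{\mathcal V}$ is a boundary point. Take a supporting matrix and split it into irreducible diagonal blocks. Each block, extended by zeros, is a positive semidefinite element of $L$, so each non-zero block also supports $D^{\mathcal V}$.

We may thus assume that the non-zero entries of $\Omega$ form a connected graph $G_0$ on $p_0$ vertices. Let $U_0$ be the kernel of this block and $d=p_0-r$ its dimension. Put $u=N+1-r$. Proposition 1 (i) with $s=0$ gives
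$$0<\delta<2-(N+1)/r=1-u/r. \tag{3}$$

For every diagonal matrix $\Delta$, the matrix $\Delta\Omega+\Omega\Delta$ belongs to $T$ and has diagonal entries $2\Delta_{ii}\omega_{ii}$. Hence $N\ge p_0$. Let $\rho$ be the dimension of the restriction of $L(G_0)$ to $U_0$. The elements of $L(G_0)$ that vanish on $U_0$ belong to $T$, and $\dim L(G_0)\ge2p_0-1$ by connectedness. Hence also $N\ge2p_0-1-\rho$. These two bounds read
$$d\le u-1,\qquad r\le u+\rho-2d. \tag{4}$$

We first use $\rho\le d(d+1)/2$, which gives $r\le u+d(d-3)/2$. As $r>u$ by (3), we obtain $d\ge4$, $u\ge5$ and $r\ge6$, so $p\ge10$. Moreover,
$$p_0=r+d\le u+d(d-1)/2\le u+(u-1)(u-2)/2\le u^2/2.$$
Therefore $u/r\ge\sqrt{2p_0}/p_0\ge\sqrt{2/p}$.

Next we show that $\rho\le(w+1)d$. Take a decomposable graph $G^*\supseteq G_0$ on the same vertices, with cliques of size at most $w+1$. Number the vertices so that the later neighbours of each vertex form a complete set in $G^*$. Gaussian elimination writes the block as $\Phi^{\mathrm T}\Phi$, where $\Phi$ is upper triangular with the zero-pattern of $G^*$. A zero pivot gives a zero row, so $\Phi$ has exactly $d$ zero rows.

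If row $i$ is non-zero, then on $U_0$ the coordinate $x_i$ is a combination of the coordinates of its later neighbours. Each monomial $x_ix_j$ of $G^*$ with $j\ge i$ is then a combination, on $U_0$, of monomials of $G^*$ with both indices greater than $i$. By downward induction, the monomials belonging to the $d$ zero rows span all the others on $U_0$. There are at most $(w+1)d$ of them. Now (4) gives $r\le u+(w-1)d\le wu$, that is, $u/r\ge1/w$.

Finally, we claim that $N\ge2r-1$ for every positive semidefinite matrix on a connected graph of treewidth at most two. Applied to $G_0$, this contradicts $r>u$, and so proves $w\ge3$. The claim is clear for one vertex. Otherwise an end block of the graph contains a vertex $v$ of degree at most two that is not a cut vertex, and we argue by induction.

If $\omega_{vv}=0$, delete $v$. This leaves $r$ unchanged and does not increase $N$. If $\omega_{vv}>0$, pass to the Schur complement, deleting $v$ and joining its neighbours. The new graph is connected and has treewidth at most two. The rank falls by one and $m$ falls by at least two. The right-hand side of (2) does not decrease, because on the kernel $x_v$ is a combination of the neighbouring coordinates. Thus $N$ falls by at least two, and the claim follows. $\square$

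For the next result we use a theorem of Comte *et al.* (2000). It states that the volumes of the fibres of a globally subanalytic family, where finite, are given by a polynomial in globally subanalytic functions of the parameter and their logarithms. In one variable such functions have convergent Puiseux expansions at infinity. Consequently, if the volume $W(y)$ of a semialgebraic family is finite and positive for large $y$, then
$$W(y)\sim cy^\gamma(\log y)^l\qquad(y\to\infty), \tag{5}$$
with $\gamma$ rational and $l$ a non-negative integer.

**Theorem 2**

*For every graph $G$ and every boundary point $D^{\mathcal V}$ there is a rational number $\delta^*\in[0,1)$ such that $C_G(\delta,D^{\mathcal V})$ is finite if and only if $0<\delta<\delta^*$. If the point is regular and $D$ is a positive semidefinite completion of maximal rank, then*
$$\delta^*=\max\left\{0,\;2-\frac{m+1-\operatorname{rank}\operatorname{Iss}(D)_{\mathcal{VV}}}{p-\operatorname{rank}D}\right\}. \tag{6}$$

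*Proof.* If some $d_{ii}=0$, take $\delta^*=0$. Otherwise let $W(y)$ be the volume of the bounded semialgebraic set $\{K\in\mathcal S:|I+K|\le y\}$. For $0<\alpha<1$,
$$J_0=(1-\alpha)\int_1^\infty W(y)\,y^{\alpha-2}\,dy.$$
By (5), this is finite exactly when $\delta<2-2\gamma$. Lemma 2 and theorem 1 give the first assertion, with $\delta^*=\max\{0,2-2\gamma\}\le1-\sqrt{2/p}$.

At a regular point, proposition 1 gives $\delta^*=\max\{0,2-(N+1)/r\}$. A completion of maximal rank has range $U$, so $r=p-\operatorname{rank}D$. Furthermore, $\operatorname{tr}(XDXD)=0$ if and only if $PXP=0$. By (1), $N=m-\operatorname{rank}\operatorname{Iss}(D)_{\mathcal{VV}}$. $\square$

We call $\delta^*$ the *critical shape* of the boundary point. It is zero in example 1, and nothing so far shows that it can be positive.

## 5. Proper distributions with boundary scale

### 5.1. Construction

Let $G$ be connected. We call a positive semidefinite $\Omega\in L$ *tight* if it satisfies three conditions.

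T.1 $\omega_{ij}\ne0$ for all $(i,j)\in\mathcal V$.

T.2 For each vertex $i$, the coordinates $x_j$, $j\in\{i\}\cup\operatorname{bd}(i)$, satisfy exactly one non-trivial linear relation on $U$, up to a factor.

T.3 Every quadratic form on $U$ is the restriction of an element of $L$.

Condition T.3 is known as the strong Arnold property. The relation in T.2 is given by row $i$ of $\Omega$. All its coefficients are non-zero, so every proper subfamily of these coordinates is linearly independent on $U$.

Suppose that $\Omega$ is tight and that $X\in L$ satisfies $XP=0$. By T.2, row $i$ of $X$ is a multiple $\lambda_i$ of row $i$ of $\Omega$. Symmetry and T.1 give $\lambda_i=\lambda_j$ along every edge, so (b) holds. Hence $P^{\mathcal V}$ is a regular boundary point. With $d=p-r$, condition T.3 and (2) give
$$N=m-\frac{d(d+1)}2,\qquad \delta^*=\max\left\{0,\frac{2r-N-1}{r}\right\}. \tag{7}$$

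To *split* a vertex $v$, partition $\operatorname{bd}(v)$ into non-empty sets $A'$ and $A''$, and replace $v$ by adjacent vertices $v'$ and $v''$, joined to $A'$ and $A''$ respectively. The case $|A'|=1$ subdivides an edge.

**Lemma 3**

*If $G$ has a tight matrix of nullity $d$, then so does every graph obtained from $G$ by splitting a vertex.*

*Proof.* See appendix C.

A splitting increases $r$ by one, and $m$ and $N$ by two. It therefore preserves the numerator $2r-N-1$ in (7).

**Theorem 3**

*Let $k\ge6$ be an integer. In each of the following statements the boundary point can be taken regular.*

(i) *There is a prime graph $G_k$, with $p=k^2+3k$ vertices and treewidth $w\le3k-1$, that has a boundary point with*
$$\delta^*=1-\frac{6k-2}{k^2+2}\ \ge\ 1-\min\{7/\sqrt p,\,18/w\}.$$

(ii) *Every rational number in $(0,1)$ is the critical shape of a boundary point of some graph.*

(iii) *Some cubic graph has a boundary point with $\delta^*=(k^2-6k+4)/(7k^2-12k+2)$.*

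(iv) *For all sufficiently large $\ell$, the nearest-neighbour grid $\{1,\dots,\ell\}^3$ has a boundary point with $\delta^*>0$.*

*Proof.* Let $B$ be the disjoint union of three copies $B_1,B_2,B_3$ of $\mathbb Z_k$. Consider the $k^2$ triples that have one element in each class and sum zero. Two vertices in different classes lie in exactly one triple. Let $\mathcal F$ be a set of $n$ triples, where $k^2-k<n\le k^2$. Every vertex of $B$ lies in some member of $\mathcal F$.

Start with the complete graph on $B$. For each $\tau\in\mathcal F$, delete the three edges inside $\tau$ and add a new vertex, also denoted $\tau$, joined to its three elements. The resulting graph is connected, with
$$p=3k+n,\qquad m=3k+n+\binom{3k}{2}.$$
Put $s_a=\sum_{i\in B_a}x_i$ and $f_\tau=x_\tau-\sum_{i\in\tau}x_i$, and define
$$x^{\mathrm T}\Omega x=\sum_{\tau\in\mathcal F}f_\tau^2+(s_1-s_2)^2+(s_1-s_3)^2+(s_2-s_3)^2. \tag{8}$$
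This form is positive semidefinite, with $r=n+2$ and $d=3k-2$. We check that it is tight.

The entry of $\Omega$ is $2$ for distinct vertices of one class, and $-1$ for $\tau$ and one of its elements. For two vertices in different classes it is $0$ if their triple is in $\mathcal F$, and $-1$ otherwise. The diagonal is positive and all other entries vanish. So $\Omega\in L$ and T.1 holds.

A linear form that vanishes on $U$ can be written as
$$\sum_\tau c_\tau f_\tau+\beta_1s_1+\beta_2s_2+\beta_3s_3,\qquad\beta_1+\beta_2+\beta_3=0.$$
Suppose it involves only a vertex $\tau$ and its neighbours. Then all other $c_{\tau'}$ vanish. Each class has a vertex outside $\tau$, so all $\beta_a$ vanish too. Suppose instead that it involves only a vertex $i$, say in $B_1$, and its neighbours. Then $c_\tau=0$ unless $i\in\tau$. If $i\in\tau\in\mathcal F$, the other two elements of $\tau$ are not adjacent to $i$, which forces $\beta_2=c_\tau=\beta_3$. At least one such $\tau$ exists, so the form is determined by $\beta_2$. This proves T.2.

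The quadratic forms on $U$ are spanned by the $x_ix_j$ with $i,j\in B$. Those missing from $L$ belong to a triple $\tau=\{i,j,l\}\in\mathcal F$, and on $U$
$$2x_ix_j=(x_\tau x_i-x_i^2)+(x_\tau x_j-x_j^2)-(x_\tau x_l-x_l^2).$$
This proves T.3. Now (7) gives $N=n+6k-1$ and
$$2r-N-1=n-6k+4. \tag{9}$$

(i) Let $G_k$ be the graph with $n=k^2$. The value of $\delta^*$ follows from (9). Completing $B$ gives a decomposable graph with largest clique $B$, so $w\le3k-1$. The two inequalities follow from $\sqrt p\le k+3/2$ and $w\le3k$.

A complete set of $G_k$ lies in one class or in one edge $\{\tau,i\}$. Removing it leaves some class intact. Every remaining vertex $\tau$ has a neighbour in that class, and every remaining vertex of $B$ has a remaining neighbour $\tau$. So no complete set separates $G_k$, and $G_k$ is prime.

(ii) Let the number be $a/b$. For $k>a$, choose $n\in(k^2-a,k^2]$ such that $n-6k+4=aj$ for an integer $j$. As $k\to\infty$, $aj/(n+2)\to1$, so $bj\ge n+2$ for large $k$. After $bj-n-2$ splittings we have $r=bj$, and $\delta^*=a/b$.

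(iii) In $G_k$ the vertices of $B$ have degree $2k-1$ and all others have degree three. Splitting each vertex of $B$ successively $2k-4$ times, with $|A'|=2$, gives a cubic graph. Its tight matrix has $r=k^2+2+3k(2k-4)=7k^2-12k+2$.

(iv) Every finite graph of maximum degree at most six has a subdivision that is a subgraph of $\mathbb Z^3$ (Eades *et al.*, 2000). Apply this to a graph from (iii), and dilate the drawing by a factor three. The result is a subdivision $G_0$, with vertex set $V_0$, that is an induced subgraph of $\mathbb Z^3$. By lemma 3 it has a tight matrix $\Omega_0$ with $2r-N-1>0$. Let $U_0$ be its kernel.

Consider a lattice point $v\notin V_0$. If none or all of its coordinates are divisible by three, it has no neighbour in $V_0$. If exactly two are, it has at most one. If exactly one is, it has at most two, and if it has two they have a common neighbour in $G_0$. In every case, the coordinates of its neighbours in $V_0$ are linearly independent on $U_0$, by T.1 and T.2.

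Place $G_0$ in a large grid and extend $\Omega_0$ by zeros. The kernel becomes $U=U_0\oplus\mathbb R^{V\setminus V_0}$. A matrix $X\in T$ vanishes on $(V\setminus V_0)^2$. For $v\notin V_0$, row $v$ of $X$ is a linear relation on $U_0$ among the neighbours of $v$, and so it is zero. Thus $r$, $T$ and condition (b) are unchanged, and $P^{\mathcal V}$ is a regular boundary point with the same positive critical shape. $\square$

*Example 2.* The graph $G_6$ has 54 vertices and 153 edges, so $m=207$. Let $D$ be the orthogonal projector onto the kernel of (8). It has rank 16, and $\operatorname{Iss}(D)_{\mathcal{VV}}$ has rank 136. By (6) the distribution is proper exactly for $0<\delta<2-72/38=2/19$, although $D^{\mathcal V}$ has no positive definite completion.

Adding isolated vertices with unit scale does not change $\delta^*$. Theorems 1 and 3 therefore show that, for large $p$, the least value of $1-\delta^*$ over graphs on $p$ vertices has exact order $p^{-1/2}$.

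### 5.2. Properties

The new distributions have the usual clique marginals and independence properties, but heavy tails.

**Corollary 1**

*Let $K$ be $G$-Wishart, with a regular boundary point as scale and with $0<\delta<\delta^*$.*

(i) *For every complete set $B$, with $A=V\setminus B$, the matrix $\Sigma_{BB}$ has distribution $\operatorname{IW}(\delta,D_{BB})$ and is independent of $(K_{AA},K_{AB})$.*

(ii) *For $s\ge0$, $E(\operatorname{tr}K)^s$ is finite if and only if $s<r(\delta^*-\delta)/2$.*

*Proof.* Let $Y=\Sigma_{BB}^{-1}=K_{BB}-K_{BA}K_{AA}^{-1}K_{AB}$. The map $K\mapsto(Y,(K_{AA},K_{AB}))$ has unit Jacobian and its range is a product set. The density factorizes, and the factor in $Y$ is $|Y|^{\alpha-1}\exp\{-\operatorname{tr}(YD_{BB})/2\}$. This factor must be integrable, which proves (i). Part (ii) is proposition 1. $\square$

In example 2 with $\delta<1/19$, the matrix $K$ has a finite mean. The gradient of $\log C_G$ then stays bounded along $(D+\varepsilon I)^{\mathcal V}$ as $\varepsilon\downarrow0$. For such a fixed shape, the $G$-Wishart distributions form an exponential family that is not steep.

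## 6. The normalizing constant

In this section $D^{\mathcal V}\in M_*^+(G)$, and $D$ is its unique completion with $D^{-1}\in M^+(G)$ (Grone *et al.*, 1984). The constant in proposition 1 of Roverato (2002) is
$$h_G(\delta,D^{\mathcal V})=\frac{2^{p/2}\,|D|^{1-\alpha}\,|\operatorname{Iss}(D)_{\mathcal{VV}}|^{-1/2}}{C_G(\delta,D^{\mathcal V})}. \tag{10}$$
The suggestion disproved by Wong *et al.* (2025) is that $h_G$ does not depend on $D^{\mathcal V}$. We ask when it at least stays between two positive constants. The positive part of the answer is elementary, and the substance of the theorem is its sharpness.

**Theorem 4**

(i) *For each graph $G$ and each $\delta\ge2$, the function $h_G(\delta,\cdot)$ is bounded above and away from zero on $M_*^+(G)$.*

(ii) *For each $\delta\in(0,2)$ there is a graph $G$ for which the infimum of $h_G(\delta,\cdot)$ over $M_*^+(G)$ is zero.*

*Proof.* (i) Substitute $Z=D^{1/2}KD^{1/2}$ and use (1). Up to a constant factor, $1/h_G$ becomes the integral of $|Z|^{\alpha-1}e^{-\operatorname{tr}Z/2}$, with respect to Euclidean volume, over the positive definite part of an $m$-dimensional subspace containing $I$. The ball $\|Z-I\|_F\le1/2$ gives a uniform lower bound. For $\alpha\ge1$ the integrand is at most $\|Z\|_F^{p(\alpha-1)}e^{-\|Z\|_F/2}$, which gives a uniform upper bound.

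(ii) We first define the graph. Choose a prime $k\ge32/(2-\delta)$. Let $B$ be the disjoint union of four copies $B_1,\dots,B_4$ of $\mathbb Z_k$, and make each class complete. For $\tau=(a,b)\in\mathbb Z_k^2$, let $\tau_j$ be the element $a+jb$ of $B_j$. Two vertices in different classes occur together for exactly one $\tau$.

For each $\tau$ add five vertices, with coordinates $y_{\tau0},\dots,y_{\tau4}$. For $j=1,\dots,4$, join into a triangle the three vertices that appear in
$$f_{\tau j}=y_{\tau j}-y_{\tau,j-1}-x_{\tau_j}.$$
The forms $f_{\tau j}$ are linearly independent. Put $\bar y_\tau=\frac15\sum_jy_{\tau j}$ and $s_j=\sum_{i\in B_j}x_i$, and define
$$W=\{\text{all }f_{\tau j}=0\},\qquad W'=W\cap\{\text{all }\bar y_\tau=0\},\qquad W_0=W'\cap\{\text{all }s_j=0\}.$$
The variables $x_i$ and $\bar y_\tau$ are coordinates on $W$, and there
$$y_{\tau j}=\bar y_\tau+g_j(x_{\tau_1},\dots,x_{\tau_4}),\qquad g_j(\xi)=\sum_{i=1}^4\left(\tfrac i5-1_{\{j<i\}}\right)\xi_i. \tag{11}$$
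So $W'$ has dimension $4k$, and $W_0$ has codimension $k^2+4$ in $W$.

We next describe the restrictions of $L$ to these spaces. Let $L'\subset L$ be spanned by the squares $y_{\tau j}^2$ and the monomials within the classes. We claim that restriction to $W'$ is injective on $L'$. Different $\tau$ involve different cross-class monomials, so it suffices to show that $\sum_{j=0}^4\lambda_jg_j^2$ is a diagonal form only if all $\lambda_j$ vanish.

Put $A_i=\sum_{j<i}\lambda_j$ and $5\sigma=\sum_j\lambda_j$. The coefficient of $\xi_i\xi_l$ vanishes when
$$il\sigma-iA_l+(5-l)A_i=0,\qquad1\le i<l\le4.$$
The equations with $l=4$ give $A_2=2A_1$, $A_3=3A_1$ and $A_4=A_1+4\sigma$. Those for $(1,2)$ and $(1,3)$ then give $A_1=-2\sigma$ and $A_1=3\sigma$. Hence $\sigma$ and all $A_i$ vanish, proving the claim.

Modulo $f_{\tau j}$, every product of two variables of its triangle is a combination of their three squares. Thus every element of $L$ is the sum of an element of $L'$ and a form
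$$X=\sum_{\tau,j}f_{\tau j}\,\varphi_{\tau j}, \tag{12}$$
where $\varphi_{\tau j}$ is linear in the variables of that triangle. By the claim, the forms (12) are exactly the elements of $L$ that vanish on $W$. We draw two consequences.

First, among the restrictions of $L$ to $W$, those that vanish on $W_0$ form a space of dimension at most $16k$. Indeed, they inject into the quadratic forms on $W'\cong\mathbb R^{4k}$ that vanish on a subspace of codimension four.

Secondly, if the matrix of a form (12) annihilates $W_0$, then it annihilates $W$. To see this, note that for $z\in W_0$ the vector $Xz$ represents the linear form $\frac12\sum\varphi_{\tau j}(z)f_{\tau j}$. So each $\varphi_{\tau j}$ vanishes on $W_0$. On $W_0$ the four variables $x_{\tau_i}$ are free, and by (11) the variables of a triangle span a space of dimension two. Hence $\varphi_{\tau j}$ is a multiple of $f_{\tau j}$, as required.

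We now choose the scale. Let $q=\sum_jg_j^2$, which is positive definite because $g_j-g_{j-1}=\xi_j$. Define
$$\Lambda=\sum_{\tau,j}f_{\tau j}^2,\qquad\Theta=\sum_{\tau,j}y_{\tau j}^2+q(s_1,\dots,s_4)-\sum_\tau q(x_{\tau_1},\dots,x_{\tau_4}).$$
The cross-class terms of $\Theta$ cancel, so both forms are in $L$. Since $\sum_jg_j=0$, the restriction of $\Theta$ to $W$ is $5\sum_\tau\bar y_\tau^2+q(s_1,\dots,s_4)$. This is positive semidefinite with kernel $W_0$.

Let $P_0,P_1,P_2$ be the orthogonal projectors onto $W_0$, $W\cap W_0^\perp$ and $W^\perp$. For large $t$ put
$$\begin{aligned}K_t&=I+t\Theta+t^3\Lambda,&H_t&=P_0+tP_1+t^3P_2,\\K_t'&=I+t^3\Lambda,&H_t'&=P_0+P_1+t^3P_2.\end{aligned}$$
The matrix $H_t^{-1/2}K_tH_t^{-1/2}$ converges to the positive definite matrix $P_0+P_1\Theta P_1+\Lambda$. Hence $cH_t\preceq K_t\preceq c'H_t$, and the same holds for $K_t'$ and $H_t'$. In particular,
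$$K_t,K_t'\in M^+(G),\qquad K_t'\preceq cK_t,\qquad|K_t|/|K_t'|\asymp t^{k^2+4}. \tag{13}$$

For positive definite $H$, let $v(H)=|\operatorname{Iss}(H^{-1})_{\mathcal{VV}}|^{-1/2}$. By (1), $v(H)$ is proportional to the volume of the ellipsoid
$$\mathcal E(H)=\{X\in L:\|H^{-1/2}XH^{-1/2}\|_F\le\tfrac12\}.$$
This ellipsoid increases with $H$ and scales linearly, so $v(K_t)\asymp v(H_t)$ and $v(K_t')\asymp v(H_t')$.

Order the blocks $P_aXP_b$ as $00,01,11,02,12,22$. Choose a basis of $L$ in echelon form: $n_{ab}$ of its elements have $ab$ as first non-zero block, and these leading blocks are linearly independent. The two consequences above say that $n_{01}+n_{11}\le16k$ and $n_{12}=0$.

Let $H=\sum_at_aP_a$ be either $H_t$ or $H_t'$. The numbers $(t_at_b)^{1/2}$ are non-decreasing in the chosen order. Multiply each basis element $X$ by the number belonging to its leading block, and apply $X\mapsto H^{-1/2}XH^{-1/2}$. The leading block is unchanged, and later blocks are multiplied by factors in $[0,1]$. For any such factors the resulting matrices are linearly independent. By compactness their Gram determinant is bounded above and away from zero. Therefore $v(H)\asymp\prod_{a\le b}(t_at_b)^{n_{ab}/2}$, and
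$$v(K_t)/v(K_t')\asymp t^{\,n_{01}/2+n_{11}+n_{12}/2}\le t^{16k}. \tag{14}$$

Finally, take $D_t=K_t^{-1}$. On $K_t'+\mathcal E(K_t')\subset M^+(G)$ we have $|K|\asymp|K_t'|$, and $\operatorname{tr}(KD_t)$ is bounded by (13). Hence $C_G(\delta,D_t^{\mathcal V})\ge c|K_t'|^{\alpha-1}v(K_t')$. By (10), (13) and (14),
$$h_G(\delta,D_t^{\mathcal V})\le c\,\frac{|K_t|^{\alpha-1}v(K_t)}{|K_t'|^{\alpha-1}v(K_t')}\le c'\,t^{\,16k-(1-\alpha)(k^2+4)}.$$
The exponent is negative because $(1-\alpha)k\ge16$, so the right-hand side tends to zero. $\square$

## 7. Discussion

Two properties of the hyper inverse Wishart distribution hold for every $\delta>0$ on decomposable graphs, and for $\delta>2$ on all graphs. The first is that propriety is equivalent to positive definite completability of the scale. It extends to all graphs exactly for $\delta\ge1$. The second is that the Isserlis determinant gives the normalizing constant up to a bounded factor. It extends to all graphs exactly for $\delta\ge2$. The customary choice $\delta=3$ lies within both ranges.

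Some questions remain. Formula (6) is proved only at regular boundary points; at the others we have identified $\delta^*$ only through the volume exponent in (5). The constants $\sqrt2$ and $7$ in theorems 1 and 3 do not match. The smallest graph with a positive critical shape has between 10 and 54 vertices, and we do not know whether a planar graph can have a positive critical shape.

## Appendix

### A. Proof of lemma 1

The boundary of $Q$ is semialgebraic of dimension $m-1$. By semialgebraic stratification (Bochnak *et al.*, 1998, ch. 9), we can remove from it a closed semialgebraic set of dimension at most $m-2$ so that the remainder is a smooth hypersurface whose unit normal map has locally constant rank. Let $D^{\mathcal V}$ be a remaining point.

Its supporting matrix $\Omega$ is unique up to a positive factor. If $X\in L$ and $XP=0$, then $\Omega+\varepsilon X$ also supports $D^{\mathcal V}$ for small $\varepsilon$. Hence (b) holds.

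Let $F$ be the face of $Q$ on which the pairing with $\Omega$ vanishes. Near $D^{\mathcal V}$, it coincides with a level set of the normal map. By the constant rank theorem it is there a manifold without boundary. Since $F$ is closed and convex, $D^{\mathcal V}$ lies in its relative interior.

Now $F$ is the image, under $D\mapsto D^{\mathcal V}$, of the cone of positive semidefinite matrices with range contained in $U$. Linear maps carry relative interiors of convex sets onto relative interiors (Rockafellar, 1970, th. 6.6). Thus $D^{\mathcal V}$ has a positive semidefinite completion with range $U$, which is (a). $\square$

### B. Proof of lemma 2

Fix all entries of $K$ except $\kappa_{ii}$, in such a way that the submatrix omitting $i$ is positive definite. Then $K$ is positive definite exactly when $\kappa_{ii}=\kappa^0+y$ with $y>0$, for a suitable $\kappa^0$, and $|K|$ is proportional to $y$.

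(i) The integral $\int_0^\infty y^{\alpha-1}e^{-d_{ii}y/2}dy$ is infinite if $\alpha\le0$ or $d_{ii}\le0$. If $D^{\mathcal V}\notin Q$, separation gives a positive semidefinite $K\in L$ with $\operatorname{tr}(KD)<0$. Adding a small multiple of $I$ makes it positive definite. The integrand then grows exponentially on an open cone around $K$.

(ii) We first note that, uniformly in $a\ge1$ and $b\ge0$,
$$\int_0^\infty(a+y)^s(b+y)^{\alpha-1}e^{-d_{ii}y/2}\,dy\asymp a^s(1+b)^{\alpha-1}. \tag{15}$$
The lower bound comes from $1\le y\le2$. The upper bound follows from
$$(a+y)^s\le a^s(1+y)^s,\qquad(b+y)^{\alpha-1}\le(1+b)^{\alpha-1}(1+y^{\alpha-1}).$$

Let $I_i=\sum_{j\le i}e_je_j^{\mathrm T}$. As functions of $y$,
$$1+\operatorname{tr}K=a+y,\qquad|K+I_{i-1}|=M(b+y),\qquad|K+I_i|=M(b+1+y),$$
with $a\ge1$, $b\ge0$ and $M>0$. By (15), replacing $|K+I_{i-1}|$ by $|K+I_i|$ changes the integral by a bounded factor. After $p$ steps, $|K|$ has been replaced by $|I+K|$.

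Now use $e^{-x/2}=\frac12\int_x^\infty e^{-\sigma/2}d\sigma$ and rescale $K$. The modified integral equals
$$\frac12\int_0^\infty e^{-\sigma/2}\sigma^m\int_{\mathcal S}(1+\sigma\operatorname{tr}K)^s\,|I+\sigma K|^{\alpha-1}\,dK\,d\sigma.$$
The ratio $|I+\sigma K|/|I+K|$ lies between $1$ and $\sigma^p$. So the inner integral is at least $cJ_s$ for $1\le\sigma\le2$. It is at most $\sigma^{-p}J_s$ for $\sigma\le1$, and at most $\sigma^{s+p\alpha}J_s$ for $\sigma\ge1$. Since $m\ge p$, the result follows. $\square$

### C. Proof of lemma 3

Let $\Omega$ be tight on $G$ and let $G'$ be the split graph. For $\varepsilon\ne0$ use the coordinates $x_{v'}=x_v$ and $x_{v''}=x_v+\varepsilon z$. Then $L(G')$ has a basis consisting of the monomials of $G$ that do not involve $v$, together with
$$x_v^2,\quad x_vz,\quad z^2,\quad x_vx_j\ \ (j\in A'),\quad(x_v+\varepsilon z)x_j\ \ (j\in A'').$$
This basis depends smoothly on $\varepsilon$, including at $\varepsilon=0$. There its span contains $L(G)$ and the form $q_0=x^{\mathrm T}\Omega x+z^2$, whose kernel is $U\times\{0\}$.

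Partition a form $q$ near $q_0$ according to this kernel and its orthogonal complement. The second diagonal block is positive definite. Let $\Psi(q)$ be its Schur complement, a quadratic form on $U$. Then $\Psi(q)=0$ exactly when $q$ is positive semidefinite of nullity $d$.

The differential of $\Psi$ at $q_0$ is restriction to $U$, which is surjective on $L(G)$ by T.3. The implicit function theorem gives, for small $\varepsilon\ne0$, a positive semidefinite $q_\varepsilon\in L(G')$ of nullity $d$ whose coefficients in the above basis tend to those of $q_0$. Its kernel is the graph of a linear map on $U$ that tends to zero. We check that $q_\varepsilon$ is tight for small $\varepsilon\ne0$.

Surjectivity is an open condition, so T.3 holds. The coefficients of $x_{v'}^2$, $x_{v'}x_{v''}$ and $x_{v''}^2$ are asymptotic to $\varepsilon^{-2}$, $-2\varepsilon^{-2}$ and $\varepsilon^{-2}$. All the others tend to non-zero coefficients of $\Omega$. This gives T.1.

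For T.2, row $i$ provides one relation, so it suffices to find $|\operatorname{bd}(i)|$ linearly independent coordinates among those of $i$ and its neighbours. Identify the kernel of $q_\varepsilon$ with $U$. Then each coordinate $x_j$ tends to the old one, and $x_{v'}$ and $x_{v''}$ both tend to $x_v$. Linear independence is an open condition, which settles every $i\notin\{v',v''\}$.

For $i=v'$, the coordinates indexed by $\{v'\}\cup A'$ tend to those indexed by $\{v\}\cup A'$. Since $A''$ is non-empty, this is a proper subset of $\{v\}\cup\operatorname{bd}(v)$, so these coordinates are independent. The same argument applies to $v''$. $\square$
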